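# A Converse of the Moreau–Rockafellar Theorem for Set Functions

Claude

*Autonomous unpublished manuscript*

Let $(X,\Gamma,\mu)$ be a separable atomless probability space and $\mathscr C$ a convex cone of bounded continuous set functions on $\Gamma$, invariant under all nonsingular automorphisms. It is proved that $\partial(F+G)=\partial F+\partial G$ holds throughout $\mathscr C$ if and only if the members of $\mathscr C$ are all submodular or are jointly convex, the latter being a form of Morris convexity with common mixing sequences. On a bounded domain of $\mathbb R^N$, $N\geqslant2$, invariance under diffeomorphisms suffices. The theorem is obtained more generally for functions of partitions into $k$ phases. Among the functions having a weak\* continuous extension to mixtures of phases, there are exactly $1+k!/2$ maximal invariant cones satisfying the formula. The cones for which the Kuhn–Tucker theorem holds are also determined.

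## 1. Introduction

Throughout, $(X,\Gamma,\mu)$ is an atomless probability space with $L_1(X,\Gamma,\mu)$ separable. Problems of optimal design often have the form

(P) Minimize: $F(\Omega)$

Subject to: $\Omega\in\Gamma$ and $G_j(\Omega)\leqslant0$, $j=1,\dots,m$.

A $\sigma$-field has no line segments, so a convex analysis of (P) must begin by choosing what "convex" means. Morris [17] replaced a segment by a sequence of ever finer mixtures of two sets. Duality and epigraphs in this setting were studied in [14] and [4]. Lai and Lin [13] gave conditions for the Moreau–Rockafellar formula

$$\partial(F+G)(\Omega)=\partial F(\Omega)+\partial G(\Omega),\tag{1}$$

with subgradients in $L_1$, and derived multiplier rules from it. Zălinescu [20] later reviewed this literature critically and related it to ordinary convex analysis.

Formula (1) also holds for a very different class, the submodular functions. See Frank [8], Fujishige [9], and Lovász [15] for finite sets, and Choquet [3] and Lovász [16] for the underlying convexity and separation theorems on infinite ones. The two classes point in opposite directions: for continuous $\psi$, the function $\psi(\mu(\Omega))$ is convex in Morris's sense when $\psi$ is convex, and submodular when $\psi$ is concave. This raises the question of how many other definitions of convexity would have served equally well.

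We show that there are no others, provided that the functions are bounded and continuous on all of $\Gamma$, and that the class is a convex cone which does not depend on the coordinates in $X$. Such a cone satisfies (1) exactly when it consists of submodular functions or is *jointly convex* (Definition 3). For uniformly continuous functions, joint convexity lies between the two customary readings of Morris's definition (Proposition 2). For functions with a weak\* continuous extension to densities, it means that the extensions are convex.

Our main result, Theorem 6, treats partitions of $X$ into $k$ phases, sets being the case $k=2$. No order on the phases is given in advance; in the nonconvex case, formula (1) produces one. Corollary 12 lists the maximal invariant cones of weak\* extendable functions that satisfy (1). Theorem 13, which needs no invariance, shows that a cone containing the affine functions satisfies the Kuhn–Tucker theorem exactly when it is jointly convex.

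The closest classifications known to us concern finite sets. Bloch and de Clippel [2] and Pálvölgyi, Peters, and Vermeulen [18] described the cones of finite games on which the core is additive. Kolmogorov and Živný [12] proved that a finite-valued constraint language containing all unary costs is tractable if it is submodular for some order of the labels, and NP-hard otherwise; see also [5], and [11] for the relation with linear programming. Our way of recording interactions between pairs of phases, and of extracting an order from them, is modelled on [5, 12]. Those arguments can identify variables and minimize over auxiliary ones. Neither operation is available here, and the convex alternative does not occur in their setting. The new step is to turn a single local minimum that is not global into functions which force the whole of a prescribed region to change phase at once (Lemmas 8, 9, and 11).

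## 2. Definitions and Basic Properties

Fix a set $D$ of $k\geqslant2$ *phases*. A *partition* is a measurable map $u:X\to D$, taken modulo null sets. The set $\mathscr P$ of partitions is complete for the metric $d(u,v)=\mu\{u\ne v\}$. For $A\in\Gamma$ put $d_A(u,v)=\mu(A\cap\{u\neq v\})$, and let $[u,v]_A$ be the partition equal to $u$ on $A$ and to $v$ elsewhere. When $k=2$ we identify $\mathscr P$ with $\Gamma$ modulo null sets.

Identifying $u$ with $(\chi_{\{u=a\}})_{a\in D}$, we regard $\mathscr P$ as a subset of

$$K=\Big\{f\in(L_\infty)^D \ \Big|\ f_a\geqslant0,\ \sum_af_a=1\Big\}.$$

The set $K$ is $w^*$-compact and metrizable, and $\mathscr P$ is $w^*$-dense in it by Lyapunov's theorem. We call a function *affine* if it has the form

$$\alpha(f)=c+\sum_a\int f_ag_a\,d\mu,\qquad c\in\mathbb R,\ g_a\in L_1,$$

and we use the same letter for its restriction to $\mathscr P$. Each $d_A(\cdot,v)$ is affine, and every affine $\alpha$ satisfies

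$$\alpha(v)+\alpha(w)=\alpha([w,v]_A)+\alpha([v,w]_A).\tag{2}$$

Since $d(\cdot,v)$ is affine, $w^*$-convergence within $\mathscr P$ is the same as $d$-convergence. Thus continuity on $\mathscr P$ is the $w^*$-continuity of [13]. *All functions on $\mathscr P$ considered below are real-valued, bounded, and continuous.* Such a function is called *extendable* if it has a $w^*$-continuous extension to $K$.

**Definition 1.** The *subdifferential* $\partial F(v)$ is the set of affine $\alpha$ such that $\alpha(v)=0$ and $F\geqslant F(v)+\alpha$ on $\mathscr P$. The *convex envelope* of $F$ is

$$F^{**}(f)=\sup\{\alpha(f)\mid \alpha\text{ affine},\ \alpha\leqslant F\text{ on }\mathscr P\},\qquad f\in K.$$

For $k=2$, the elements of $\partial F(\Omega)$ are the functions $\Lambda\mapsto\langle\chi_\Lambda-\chi_\Omega,g\rangle$ with $g$ a subgradient in the sense of [13]. The function $F^{**}$ is bounded and convex, $F^{**}\leqslant F$ on $\mathscr P$, and

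$$F^{**}(f)\leqslant\liminf F(u_n)\qquad\text{whenever }u_n\xrightarrow{w^*}f.\tag{3}$$

**Definition 2.** A *cone* is a family $\mathscr C$ of functions on $\mathscr P$ which contains the affine functions and is closed under sums and positive multiples. It has the *Moreau–Rockafellar property* if $\partial(F+G)(v)=\partial F(v)+\partial G(v)$ for all $F,G\in\mathscr C$ and $v\in\mathscr P$.

The inclusion $\supset$ always holds, and the formula extends to finite sums by induction. Requiring the affine functions to belong to $\mathscr C$ costs nothing in Theorem 6, because adjoining them changes neither its hypothesis nor any of its three conditions.

**Definition 3.** A family of functions is *jointly convex* if, for any finitely many members $F_1,\dots,F_m$ and any $f\in K$, there is a sequence $u_n\in\mathscr P$ with $u_n\xrightarrow{w^*}f$ and $F_i(u_n)\to F_i^{**}(f)$ for every $i$.

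A $w^*$-continuous convex function on $K$ is the supremum of its affine minorants. Hence a family of extendable functions is jointly convex if and only if all the extensions are convex.

**Definition 4.** Given a linear order on $D$, a function $F$ is *submodular* if

$$F(u\wedge v)+F(u\vee v)\leqslant F(u)+F(v)\qquad\text{for all }u,v\in\mathscr P.$$

An *automorphism* $T$ is an automorphism of the Boolean algebra $\Gamma$ modulo null sets. It need not preserve $\mu$. It acts on $\mathscr P$ by $\{Tu=a\}=T\{u=a\}$, and this action extends to an affine $w^*$-homeomorphism of $K$.

**Definition 5.** A family $\mathscr T$ of automorphisms is *ample* if the following holds. Whenever $(A_i)_{i=1}^r$ and $(B_i)_{i=1}^r$ are decompositions of $X$ into sets of positive measure and $\theta>0$, some $T\in\mathscr T$ satisfies

$$\mu(TA_i\triangle B_i)<\theta,\qquad \frac{\mu(E)}{\mu(A_i)}\leqslant\frac{\mu(TE)}{\mu(B_i)}+\theta\tag{4}$$

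for all $i$ and all measurable $E\subset A_i$. A cone $\mathscr C$ is *invariant* under $\mathscr T$ if $F\circ T\in\mathscr C$ for all $F\in\mathscr C$ and $T\in\mathscr T$.

**Proposition 1.** (i) *The family of all automorphisms is ample.*

(ii) *If $X$ is a bounded connected open subset of $\mathbb R^N$, $N\geqslant2$, with normalized Lebesgue measure, then the compactly supported smooth diffeomorphisms of $X$ form an ample family.*

*Proof.* (i) By the isomorphism theorem for separable atomless measure algebras [10, Section 41], each $A_i$ can be mapped onto $B_i$ with measure multiplied by a constant.

(ii) Let $\tau>0$. Approximate the $A_i$ by disjoint open sets, and likewise the $B_i$. Using fine grids in these open sets, we find for all large $n$ disjoint sets $C_1,\dots,C_r$ and disjoint sets $C_1',\dots,C_r'$ in $X$ such that

$$\mu(C_i\triangle A_i)<\tau,\qquad\mu(C_i'\triangle B_i)<\tau,$$

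and each of these $2r$ sets is a union of $n$ disjoint congruent closed cubes parallel to the axes.

There is a compactly supported diffeomorphism $T$ taking the cubes of each $C_i$ to those of $C_i'$ by translations and dilations. To obtain it, shrink the cubes, move them without collisions, expand them, and extend this isotopy to $X$. The motion is possible because $X$ is connected and $N\geqslant2$.

On $C_i$ the Jacobian of $T$ is $\mu(C_i')/\mu(C_i)$, which tends to $\mu(B_i)/\mu(A_i)$ as $\tau\to0$. The image of $X\setminus\bigcup C_i$ has measure less than $r\tau$. Both inequalities in (4) follow for small $\tau$. Q.E.D.

We now compare Definition 3 with the classical notion. Let $k=2$ and identify $K$ with $\{f\in L_\infty\mid0\leqslant f\leqslant1\}$. A *Morris sequence* for $(\Omega,\Lambda,\lambda)\in\Gamma\times\Gamma\times[0,1]$ consists of sets $V_n$ with $\Omega\cap\Lambda\subset V_n\subset\Omega\cup\Lambda$ and $\chi_{V_n}\xrightarrow{w^*}\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$. Convexity of $F$ is expressed by

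$$\limsup F(V_n)\leqslant\lambda F(\Omega)+(1-\lambda)F(\Lambda).\tag{5}$$

One may require (5) for every Morris sequence or, as in [13], for some Morris sequence of each triple.

**Proposition 2.** *Let $\mathscr F$ be a family of uniformly continuous set functions.*

(i) *If each member satisfies* (5) *along every Morris sequence, then $\mathscr F$ is jointly convex.*

(ii) *If $\mathscr F$ is jointly convex, then for each triple any finitely many members satisfy* (5) *along a common Morris sequence.*

*Proof.* (ii) Apply Definition 3 at $f=\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda$, obtaining sets $U_n$. The sets $V_n=(U_n\cap(\Omega\cup\Lambda))\cup(\Omega\cap\Lambda)$ satisfy $d(U_n,V_n)\to0$. Uniform continuity and the convexity of $F^{**}$ give (5).

(i) For $F\in\mathscr F$ let $\bar F$ be its $w^*$-lower semicontinuous hull on $K$. By (5),

$$\bar F(\lambda\chi_\Omega+(1-\lambda)\chi_\Lambda)\leqslant\lambda F(\Omega)+(1-\lambda)F(\Lambda).$$

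Passing to limits shows that $\bar F$ is convex, so $\bar F=F^{**}$.

Fix $F_1,\dots,F_m\in\mathscr F$ and $f\in K$. Consider all systems of sequences $(V_n^i)_n$, $1\leqslant i\leqslant m$, with $\chi_{V_n^i}\xrightarrow{w^*}f$ and $F_i(V_n^i)\to\bar F_i(f)$. Let $\kappa$ be the infimum of $\liminf_n\sum_id(V_n^i,V_n^1)$ over these systems. By a diagonal argument, some system attains $\kappa$ as a limit. For this system put $g_n^i=\chi_{V_n^i}-\chi_{V_n^1}$. Then $g_n^i\xrightarrow{w^*}0$, and we may assume $|g_n^i|\xrightarrow{w^*}h_i$, so that $\kappa=\sum_i\int h_i\,d\mu$.

Choose sets $E_s$ with $\chi_{E_s}\xrightarrow{w^*}\frac12$ and put

$$W^i=(V_n^i\cap V_{n'}^i)\cup\big((V_n^i\triangle V_{n'}^i)\cap E_s\big).$$

As $s\to\infty$ this is a Morris sequence for $(V_n^i,V_{n'}^i,\frac12)$, and $d(W^i,W^1)\to\frac12\int|g_n^i+g_{n'}^i|\,d\mu$. For $x,y\in\{-1,0,1\}$ we have $|x+y|=|x|+|y|-|x||y|+xy$. Let $s$, then $n'$, then $n$ tend to infinity. By (3) and (5), a diagonal choice gives a new system of the kind considered, for which the sum of the distances tends to $\kappa-\frac12\sum_i\int h_i^2\,d\mu$. Hence all $h_i$ vanish and $\kappa=0$. By uniform continuity, the one sequence $(V_n^1)$ serves for every $F_i$. Q.E.D.

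*Example.* The conclusion of (ii) alone does not imply (1). On $X=[0,1]$ let $Sx=1-x$ and $F(\Omega)=\mu(\Omega\triangle S\Omega)$. If $E_n=SE_n$ and $\chi_{E_n}\xrightarrow{w^*}\lambda$, then both $F$ and $-F$ satisfy (5) along $V_n=(\Omega\cap E_n)\cup(\Lambda\setminus E_n)$. But $0\in\partial F(\varnothing)+\partial(-F)(\varnothing)$ would make $F$ affine, which it is not. Thus [13, Theorem 6] needs an additional hypothesis. Its proof uses a $w^*$-continuous extension, and this $F$ has none. For other difficulties with the early definitions see [20].

## 3. The Moreau–Rockafellar Formula for Convex and Submodular Functions

This section proves the direct half of the classification, by standard methods. We use the classical theorem in the following form [7, Chapter I].

**Moreau–Rockafellar Theorem.** *If $\varphi,\psi$ are proper lower semicontinuous convex functions on a Banach space, and one of them is continuous at a point where both are finite, then $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$ everywhere.*

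**Lemma 3.** *If $F^{**}+G^{**}\geqslant F(v)+G(v)$ on $K$, then $0\in\partial F(v)+\partial G(v)$.*

*Proof.* The hypothesis gives $F^{**}(v)=F(v)$ and $G^{**}(v)=G(v)$, and shows that $v$ minimizes $F^{**}+G^{**}$. The set $K-v$ has interior points in the Banach space $Y=\{h\in(L_\infty)^D\mid\sum_a h_a=0\}$, and bounded convex functions are continuous at such points. The classical theorem therefore yields $\xi\in Y^*$ with

$$G(v)-G(u)\leqslant\xi(u-v)\leqslant F(u)-F(v)\qquad\text{for all }u\in\mathscr P.\tag{6}$$

Regard $a\in D$ as a constant partition. The set function $\nu_a(E)=\xi([a,v]_E-v)$ is finitely additive. By (6) and continuity, $\nu_a(E)\to0$ as $\mu(E)\to0$. So $\nu_a$ is a signed measure with a density in $L_1$. Hence $\alpha(u)=\xi(u-v)=\sum_a\nu_a\{u=a\}$ is affine, and (6) says that $\alpha\in\partial F(v)$ and $-\alpha\in\partial G(v)$. Q.E.D.

The next lemma is a version of the Choquet–Lovász extension theorem [3, 15, 16]; for ordered labels see Bach [1].

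**Lemma 4.** *Let $F$ be submodular for the usual order of $D=\{1,\dots,k\}$. For $f\in K$ and $0<t\leqslant1$ put $u_{f,t}(x)=\min\{a\mid f_1(x)+\dots+f_a(x)\geqslant t\}$. Then*

$$F^{**}(f)=\int_0^1F(u_{f,t})\,dt.$$

*Proof.* The map $t\mapsto u_{f,t}$ is monotone, hence continuous off a countable set, so the integral exists. Call it $\tilde F(f)$. Since

$$\int_0^1d(u_{f,t},u_{g,t})\,dt\leqslant k\sum_a\|f_a-g_a\|_1,$$

bounded convergence shows that $\tilde F$ is continuous in the $L_1$-norm.

Fix a finite decomposition of $X$, and let $f$ be constant on its cells. Consider the probability measures with barycenter $f$ on the finite lattice of partitions constant on these cells. Among those minimizing the mean of $F$, choose one maximizing the mean of $(\int u\,d\mu)^2$. If its support contained incomparable $u,v$, moving equal masses from them to $u\wedge v$ and $u\vee v$ would contradict this choice. So the support is a chain, and the measure must be the distribution of $u_{f,t}$. Thus $\tilde F(f)$ is the minimal mean of $F$, which is convex in $f$. By continuity, $\tilde F$ is convex on $K$.

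It follows that $\tilde F$ is a supremum of affine functions. As $\tilde F=F$ on $\mathscr P$, we get $\tilde F\leqslant F^{**}$. Conversely, an affine $\alpha\leqslant F$ satisfies $\alpha(f)=\int_0^1\alpha(u_{f,t})\,dt\leqslant\tilde F(f)$. Q.E.D.

**Theorem 5.** *If a cone $\mathscr C$ is jointly convex, or consists of functions submodular for one linear order of $D$, then*

$$(F+G)^{**}=F^{**}+G^{**}\qquad\text{for all }F,G\in\mathscr C.\tag{7}$$

*Every cone satisfying* (7) *has the Moreau–Rockafellar property.*

*Proof.* The inequality $\geqslant$ in (7) always holds. In the jointly convex case, apply (3) to $F+G$ along a sequence given by Definition 3. In the submodular case, the formula of Lemma 4 is linear in $F$.

Now assume (7) and let $\alpha\in\partial(F+G)(v)$. Then $(F-\alpha)^{**}+G^{**}=(F+G-\alpha)^{**}\geqslant F(v)+G(v)$. Lemma 3, applied to $F-\alpha$ and $G$, gives $\alpha\in\partial F(v)+\partial G(v)$. Q.E.D.

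## 4. The Converse Theorem

**Theorem 6.** *Let $\mathscr C$ be a cone of bounded continuous functions on $\mathscr P$, invariant under an ample family of automorphisms. The following are equivalent.*

(i) *$\mathscr C$ has the Moreau–Rockafellar property.*

(ii) *$(F+G)^{**}=F^{**}+G^{**}$ for all $F,G\in\mathscr C$.*

(iii) *$\mathscr C$ is jointly convex, or there is a linear order of $D$ for which every member of $\mathscr C$ is submodular.*

The proof requires five lemmas. The two alternatives in (iii) will arise according to whether or not all local minima are global. We use Ekeland's principle [6] in this form: if $\varepsilon>0$ and $S(v)\leqslant\inf S+\varepsilon^2$, then there is $z\in\mathscr P$ with $d(z,v)\leqslant\varepsilon$ and $S\geqslant S(z)-\varepsilon d(\cdot,z)$.

The first lemma belongs to a familiar type of result, in which good behavior of minimizers under linear perturbations forces convexity (cf. [19]). It needs no invariance.

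**Lemma 7.** *Let $\mathscr C$ be a cone with the Moreau–Rockafellar property. If every local minimizer of every member of $\mathscr C$ is a global minimizer, then $\mathscr C$ is jointly convex.*

*Proof.* Let $F_1,\dots,F_m\in\mathscr C$, $F=\sum_i F_i$, and $f\in K$. Enumerate as $\ell_1,\ell_2,\dots$ the affine functions

$$u\mapsto\mu(E\cap\{u=a\})-\int_Ef_a\,d\mu,$$

where $a\in D$ and $E$ runs through a countable dense subset of $\Gamma$. They are $1$-Lipschitz and vanish at $f$. Put $Q_n=n\sum_{j\leqslant n}\ell_j^2$. By Ekeland's principle there is $u_n$ with

$$F+Q_n\geqslant(F+Q_n)(u_n)-\tfrac1n\,d(\cdot,u_n).$$

The affine function $L_n=2n\sum_{j\leqslant n}\ell_j(u_n)\big(\ell_j-\ell_j(u_n)\big)$ satisfies

$$Q_n-Q_n(u_n)\leqslant L_n+n^2d(\cdot,u_n)^2.$$

Hence $u_n$ minimizes $F+L_n+\frac2nd(\cdot,u_n)$ on the ball of radius $n^{-3}$ about $u_n$. This function belongs to $\mathscr C$, so the minimum is global. The Moreau–Rockafellar property now gives

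$$-L_n-\tfrac2n\,d(\cdot,u_n)=\alpha_1+\dots+\alpha_m,\qquad\alpha_i\in\partial F_i(u_n).$$

Evaluate at $f$. Since $F_i^{**}(f)\geqslant F_i(u_n)+\alpha_i(f)$ and $L_n(f)=-2Q_n(u_n)$, we obtain

$$\sum_iF_i^{**}(f)\geqslant\sum_iF_i(u_n)+2Q_n(u_n)-\frac2n.\tag{8}$$

Thus $Q_n(u_n)$ is bounded, so $\ell_j(u_n)\to0$ for each $j$ and $u_n\xrightarrow{w^*}f$. Together, (3) and (8) give $F_i(u_n)\to F_i^{**}(f)$ for every $i$. Q.E.D.

In Lemmas 8–11, $\mathscr C$ is a cone invariant under an ample family $\mathscr T$. A *transition* is an ordered pair $ab$ of distinct phases. For $v,w\in\mathscr P$, $a,b\in D$, and a set $R$ of transitions, put

$$X_{ab}(v,w)=\{v=a,\ w=b\},\qquad X_R(v,w)=\bigcup_{ab\in R}X_{ab}(v,w).$$

The pair $(v,w)$ is *generic* if all $k^2$ cells $X_{ab}(v,w)$ have positive measure. Generic pairs are dense in $\mathscr P\times\mathscr P$.

**Definition 6.** A set $R$ of transitions is *rigid* if, for every generic pair $(v,w)$ and every $\varepsilon>0$, there is a nonnegative $H\in\mathscr C$ such that $H(v)<\varepsilon$, $H(w)<\varepsilon$, and every $u$ with $H(u)<1$ satisfies

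$$\mu\{u\ne v,\ u\ne w\}<\varepsilon,\qquad\min\{d_A(u,v),\,d_A(u,w)\}<\varepsilon,\tag{9}$$

where $A=X_R(v,w)$.

So $H$ penalizes any partial passage from $v$ to $w$ on $A$. The following criterion is the only place where invariance is used.

**Lemma 8.** *Let $H_n\in\mathscr C$ be nonnegative, $v_n,w_n\in\mathscr P$, and $0<\eta_n\to0$. Suppose that $H_n(v_n)\to0$, $H_n(w_n)\to0$, and*

$$H_n(u)<1\quad\Longrightarrow\quad\max\{d(u,v_n),\,d(u,w_n)\}\geqslant d(v_n,w_n)-\eta_n.\tag{10}$$

*Then the set $R$ of transitions $ab$ with $\liminf\mu(X_{ab}(v_n,w_n))>0$ is rigid.*

*Proof.* For any $v,w$, the affine function

$$J_{v,w}(u)=d(u,v)+d(u,w)-d(v,w)$$

vanishes at $v$ and $w$ and is at least $\mu\{u\ne v,\ u\ne w\}$. Replace $H_n$ by $H_n+J_{v_n,w_n}/\eta_n$. By (10), we then have

$$H_n(u)<1\quad\Longrightarrow\quad\min\{d(u,v_n),\,d(u,w_n)\}<2\eta_n.\tag{11}$$

Let $(v,w)$ be generic and $\varepsilon>0$. Choose $\gamma>0$, and then a large $n$, so that $4\eta_n/\gamma<\varepsilon/2$ and

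$$H_n(v_n)<\varepsilon,\qquad H_n(w_n)<\varepsilon,\qquad\mu(X_{ab}(v_n,w_n))>\gamma\quad(ab\in R).$$

By continuity, the displayed inequalities also hold for some generic pair $(v',w')$ with $d(v',v_n)<\eta_n$ and $d(w',w_n)<\eta_n$.

Apply Definition 5 to the decompositions $(X_{ab}(v,w))$ and $(X_{ab}(v',w'))$, each having $k^2$ cells. The resulting $T$ satisfies $d(Tv,v')\leqslant k^2\theta$ and $d(Tw,w')\leqslant k^2\theta$. Take $\theta<\varepsilon/2$ so small that these distances are less than $\eta_n$ and that $H_n(Tv),H_n(Tw)<\varepsilon$. Put

$$H=H_n\circ T+J_{v,w}/\varepsilon\in\mathscr C.$$

Then $H\geqslant0$ and $H(v),H(w)<\varepsilon$.

Suppose $H(u)<1$. The term $J_{v,w}/\varepsilon$ gives the first inequality in (9). By (11), $Tu$ is within $4\eta_n$ of $Tv$ or of $Tw$, say of $Tv$. Then the set $E=X_R(v,w)\cap\{u\ne v\}$ has $\mu(TE)<4\eta_n$. Applying (4) to each $E\cap X_{ab}(v,w)$, $ab\in R$, and adding, we get

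$$\mu(E)\leqslant\mu(TE)/\gamma+\theta<\varepsilon.$$

This is the second inequality in (9). Q.E.D.

**Lemma 9.** *If some member of $\mathscr C$ has a local minimizer that is not global, then there is a nonempty rigid set.*

*Proof.* Suppose that $F(u)\geqslant F(v)$ whenever $d(u,v)<\delta$, but $F(v)>\inf F$. The number

$$c=\sup_{u\ne v}\frac{F(v)-F(u)}{d(u,v)}$$

is positive and finite. The function $H=F-F(v)+c\,d(\cdot,v)$ belongs to $\mathscr C$, is nonnegative, and vanishes at $v$. Moreover $H(u)\geqslant c\,d(u,v)$ when $d(u,v)<\delta$. By the definition of $c$, the sets

$$Z_n=\{u\mid d(u,v)\geqslant\delta,\ H(u)<1/n\}$$

are nonempty. Their distances $m_n$ from $v$ increase to a limit $m\geqslant\delta$.

Put $v_n=v$ and $H_n=nH$, and choose $w_n\in Z_{n^2}$ with $d(v,w_n)<m+1/n$. Then $H_n(w_n)<1/n$. If $H_n(u)<1$, then either $u\in Z_n$, so that $d(u,v)\geqslant m_n$, or $d(u,v)<1/(cn)$, so that $d(u,w_n)\geqslant d(v,w_n)-1/(cn)$. Thus (10) holds with $\eta_n=m-m_n+1/n+1/(cn)$.

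Pass to a subsequence along which all $\mu(X_{ab}(v,w_n))$ converge. Since $d(v,w_n)\geqslant\delta$, the rigid set given by Lemma 8 is nonempty. Q.E.D.

We next record how two changes of phase interact. Let $u\in\mathscr P$, and let $A\subset\{u=a\}$ and $B\subset\{u=a'\}$ be disjoint. Write $u^A$ for $u$ changed to $b$ on $A$, write $u^B$ for $u$ changed to $b'$ on $B$, and write $u^{AB}$ for the result of both changes. Denote by $I(ab,a'b')$ the set of all numbers

$$G(u^{AB})-G(u^A)-G(u^B)+G(u)\tag{12}$$

obtained as $G\in\mathscr C$, $u$, $A$, and $B$ vary. We allow $a=b$ or $a'=b'$, in which case the set is $\{0\}$. We write $I(p,q)\leqslant0$ if all its elements are nonpositive. Directly from (12),

$$I(p,q)=I(q,p),\qquad I(ba,q)=-I(ab,q),\qquad I(ac,q)\subset I(ab,q)+I(bc,q).\tag{13}$$

For $G\in\mathscr C$, $v,w\in\mathscr P$, and $E\in\Gamma$, the number

$$G(v)+G(w)-G([w,v]_E)-G([v,w]_E)\tag{14}$$

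is a finite sum of elements of sets $I(p,q)$, where $p$ is a transition of $(v,w)$ occurring on $E$ and $q$ is one occurring off $E$. Indeed, list the non-null sets $X_p(v,w)\cap E$ as $A_1,\dots,A_r$ and the non-null sets $X_q(v,w)\setminus E$ as $B_1,\dots,B_s$. Let $z_{ij}$ equal $w$ on $A_1,\dots,A_i,B_1,\dots,B_j$ and $v$ elsewhere. Then (14) is the sum over $i,j\geqslant1$ of $G(z_{ij})-G(z_{i,j-1})-G(z_{i-1,j})+G(z_{i-1,j-1})$.

**Lemma 10.** *If $\mathscr C$ has the Moreau–Rockafellar property and $R$ is rigid, then $I(p,q)\leqslant0$ for all $p,q\in R$.*

*Proof.* Consider (12) with transitions $p,q\in R$ and with $A,B$ non-null. Put $v=u$ and $w=u^{AB}$. Subtracting from $G$ a constant and a multiple of $d(\cdot,v)$ does not change (12), so we may assume $G(v)=G(w)=0$. We must show that $G(u^A)+G(u^B)\geqslant0$.

Choose generic pairs $(v_n,w_n)$ with $d(v_n,v)<1/n$ and $d(w_n,w)<1/n$. Let $H_n$ be given by Definition 6 for $(v_n,w_n)$ and $\varepsilon=1/n$. If $H_n(z)<1$, then $z$ is within $4/n$ of $v$ or of $w$. For example, if the minimum in (9) is attained at $v_n$, then $z=v$ outside the four sets

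$$\{v_n\ne v\},\quad\{w_n\ne w\},\quad\{z\ne v_n,\ z\ne w_n\},\quad X_R(v_n,w_n)\cap\{z\ne v_n\},$$

each of measure less than $1/n$.

Let $M=1+\sup|G|$ and $S_n=G+MH_n$. We have $S_n\geqslant1$ wherever $H_n\geqslant1$. Continuity of $G$ at $v$ and $w$ therefore gives $\liminf_n(\inf S_n)\geqslant0$, while $S_n(v_n)\to0$. By Ekeland's principle there are $\varepsilon_n\to0$ and $z_n\to v$ with $-\varepsilon_nd(\cdot,z_n)\in\partial S_n(z_n)$. The Moreau–Rockafellar property gives

$$-\varepsilon_nd(\cdot,z_n)=\alpha_n+\beta_n,\qquad\alpha_n\in\partial G(z_n),\quad\beta_n\in\partial(MH_n)(z_n).$$

Since $H_n\geqslant0$, we have $\beta_n(w_n)\leqslant MH_n(w_n)<M/n$. Using (2) and $\alpha_n(z_n)=0$, we find

$$\begin{aligned}-\varepsilon_n-M/n\leqslant\alpha_n(w_n)&=\alpha_n([w_n,z_n]_A)+\alpha_n([z_n,w_n]_A)\\&\leqslant G([w_n,z_n]_A)+G([z_n,w_n]_A)-2G(z_n).\end{aligned}$$

The last expression tends to $G(u^A)+G(u^B)$. Q.E.D.

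The last lemma shows that rigidity spreads through any nonzero interaction.

**Lemma 11.** *Let $R$ be rigid, $p\in R$, and $I(p,a'b')\ne\{0\}$. Then some rigid set contains $R$ together with $a'b'$ or $b'a'$.*

*Proof.* Take $G,u,A,B$ for which (12), with transitions $p$ and $a'b'$, is nonzero. The sets $A$ and $B$ are non-null. Start from $u_0=u$ and $u_1=u^A$, and alter both on a small part of $A$ so that every transition of $R$ occurs there. By continuity we can arrange that

- $u_0=u_1$ off $A$, and both equal $a'$ on $B$;
- $A=X_R(u_0,u_1)$, and $\mu(X_q(u_0,u_1))>0$ for every $q\in R$;
- $G(u_1^B)-G(u_0^B)\ne G(u_1)-G(u_0)$.

*Step 1. We choose a linear perturbation which distinguishes $u_0$ from $u_1$ by their effect on $B$.* For $i=0,1$ put

$$\rho_i(z)=d_{X\setminus B}(z,u_i)+\mu(B\cap\{z\ne a',\ z\ne b'\}),\qquad\sigma(z)=\mu(B\cap\{z=b'\}),$$

and define

$$\varphi_i(t)=\lim_{\varepsilon\downarrow0}\ \inf\{G(z)+t\sigma(z)\mid\rho_i(z)<\varepsilon\},\qquad t\in\mathbb R.$$

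The functions $\varphi_i$ are finite, concave, and $1$-Lipschitz. We have

$$d(z,u_i)=\rho_i(z)+\sigma(z),\qquad d(z,u_i^B)\leqslant\rho_i(z)+\mu(B)-\sigma(z).$$

As $G$ is bounded and continuous, it follows that $\varphi_i(t)\to G(u_i)$ as $t\to+\infty$, and that $\varphi_i(t)-t\mu(B)\to G(u_i^B)$ as $t\to-\infty$. Hence the Lipschitz function $\varphi_1-\varphi_0$ is not constant. Fix $t$ at which both functions are differentiable and $\varphi_0'(t)\ne\varphi_1'(t)$.

Suppose that $\rho_i(z_n)\to0$ and $G(z_n)+t\sigma(z_n)\to\varphi_i(t)$. Any cluster value $\bar\sigma$ of $\sigma(z_n)$ satisfies $\varphi_i(s)\leqslant\varphi_i(t)+(s-t)\bar\sigma$ for all $s$. Therefore every such sequence has

$$\sigma(z_n)\to\varphi_i'(t).\tag{15}$$

*Step 2. We construct the functions required by Lemma 8.* Put

$$\Phi=G+t\sigma-\varphi_0(t)-\big(\varphi_1(t)-\varphi_0(t)\big)\frac{d_A(\cdot,u_0)}{\mu(A)}\in\mathscr C.$$

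The ratio $d_A(z,u_0)/\mu(A)$ tends to $i$ as $\rho_i(z)\to0$, because $u_0\ne u_1$ everywhere on $A$. So $\inf\{\Phi(z)\mid\rho_i(z)<\varepsilon\}$ increases to $0$ as $\varepsilon\downarrow0$. The sets

$$Z_i(\varepsilon)=\{z\mid\rho_i(z)<\varepsilon,\ \Phi(z)<\varepsilon\}$$

are thus open and nonempty. The distance $m(\varepsilon)$ between $Z_0(\varepsilon)$ and $Z_1(\varepsilon)$ increases to a limit $m$ as $\varepsilon\downarrow0$.

Given $n$, choose $0<\delta<1/(4n^2)$ so that $\Phi\geqslant-1/n^2$ wherever $\min\{\rho_0,\rho_1\}<4\delta$. Choose a generic pair

$$(v_n,w_n)\in Z_0(\delta)\times Z_1(\delta)\qquad\text{with}\qquad d(v_n,w_n)<m+1/n.$$

Let $H$ be given by the rigidity of $R$ for this pair and $\varepsilon=\delta$. We claim that

$$H(z)<1\quad\Longrightarrow\quad\min\{\rho_0(z),\rho_1(z)\}<4\delta.\tag{16}$$

Suppose, for example, that the minimum in (9) is attained at $v_n$. Discard the sets measured by $\rho_0(v_n)$ and $\rho_1(w_n)$ and the two exceptional sets in (9). Their total measure is less than $4\delta$. At each remaining point, $z$ agrees with $v_n$ or with $w_n$. If the point is in $A$, it lies in $X_R(v_n,w_n)$, so $z=v_n=u_0$ there. If it is in $B$, then $z$ is $a'$ or $b'$ there. Otherwise $z=u_0=u_1$ there. Hence $\rho_0(z)<4\delta$. The other case is symmetric.

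Let $M=1+\sup|\Phi|$ and

$$H_n=n\big(\Phi+n^{-2}+MH\big)\in\mathscr C.$$

Where $H\geqslant1$ we have $H_n\geqslant1$. Where $H<1$ we have $H_n\geqslant0$ by (16). Also $H_n(v_n)$ and $H_n(w_n)$ are at most $(M+2)/n$.

If $H_n(z)<1$, then $H(z)<1$ and $\Phi(z)<1/n$, so $z\in Z_0(1/n)\cup Z_1(1/n)$ by (16). Since $v_n\in Z_0(1/n)$ and $w_n\in Z_1(1/n)$, one of the distances $d(z,w_n)$, $d(z,v_n)$ is at least $m(1/n)$. Thus (10) holds with $\eta_n=m-m(1/n)+1/n$.

*Step 3. We identify the resulting rigid set.* Pass to a subsequence along which all $\mu(X_{ab}(v_n,w_n))$ converge, and let $R'$ be the rigid set of Lemma 8. On $A$ we have $v_n\to u_0$ and $w_n\to u_1$, so $R\subset R'$.

Both $\Phi(v_n)$ and $\Phi(w_n)$ tend to $0$. By (15),

$$\sigma(w_n)-\sigma(v_n)\to\varphi_1'(t)-\varphi_0'(t)\ne0.$$

On $B$, apart from sets whose measure tends to $0$, the partitions $v_n$ and $w_n$ take only the values $a'$ and $b'$. Therefore

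$$\sigma(w_n)-\sigma(v_n)=\mu(B\cap X_{a'b'}(v_n,w_n))-\mu(B\cap X_{b'a'}(v_n,w_n))+o(1),$$

and $R'$ contains $a'b'$ or $b'a'$. Q.E.D.

*Proof of Theorem 6.* Theorem 5 gives (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). Assume (i), and suppose that $\mathscr C$ is not jointly convex. By Lemmas 7 and 9 there is a nonempty rigid set. As there are only finitely many transitions, we may choose such a set $R$ maximal under inclusion.

Write $a\preceq b$ if $I(ab,q)\leqslant0$ for every $q\in R$. By (13) this is a preorder on $D$. Its equivalence relation $a\sim b$ means that $I(ab,q)=\{0\}$ for every $q\in R$. Lemma 10 shows that $ab\in R$ implies $a\preceq b$. Lemma 11 and maximality show that $a\not\sim b$ implies $ab\in R$ or $ba\in R$. Consequently any two phases are comparable, and

$$a\preceq b,\quad a\not\sim b\quad\Longrightarrow\quad ab\in R.\tag{17}$$

We claim that there are at least two equivalence classes. Otherwise $I(p,q)=\{0\}$ for all $p\in R$ and all $q$. Take a generic pair $(v,w)$, put $A=X_R(v,w)$ and $\varepsilon=\mu(A)/2$, and let $H$ be as in Definition 6. Choose $E\subset A$ with $\mu(E)=\varepsilon$. Both $[w,v]_E$ and $[v,w]_E$ violate (9), and the expression (14) vanishes for $H$. This gives the contradiction

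$$2\leqslant H([w,v]_E)+H([v,w]_E)=H(v)+H(w)<2\varepsilon\leqslant1.$$

Now let $a\sim b$. By (13) and (17), $I(ab,a'b')=\{0\}$ whenever $a'\not\sim b'$. The same holds when $a'\sim b'$: choose a phase $c$ in another class, and apply (13) to $a'c$ and $cb'$. Thus

$$a\sim b\quad\Longrightarrow\quad I(ab,q)=\{0\}\quad\text{for every }q.\tag{18}$$

Order the equivalence classes by $\preceq$, and order each class arbitrarily. For the resulting linear order, (17), (18), and Lemma 10 give

$$I(ab,a'b')\leqslant0\qquad\text{whenever }a<b\text{ and }a'<b'.$$

Given $y,z\in\mathscr P$, apply the decomposition of (14) with $v=y\wedge z$, $w=y\vee z$, and $E=\{y>z\}$. Every transition of $(v,w)$ is increasing, and $[w,v]_E=y$, $[v,w]_E=z$. Hence $G(y\wedge z)+G(y\vee z)\leqslant G(y)+G(z)$ for all $G\in\mathscr C$. Q.E.D.

**Corollary 12.** *Fix an ample family $\mathscr T$, and consider the $\mathscr T$-invariant cones of extendable functions that have the Moreau–Rockafellar property. Each is contained in a maximal one, and there are exactly $1+k!/2$ maximal ones:*

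(a) *the cone of functions whose extension is convex;*

(b) *for each linear order of $D$, taken up to reversal, the cone of extendable submodular functions.*

*In particular, for set functions there are exactly two.*

*Proof.* The listed cones are invariant under all automorphisms, and they have the property by Theorem 5. By Theorem 6, every cone under consideration lies in one of them. It remains to show that none of them contains another.

For a nonempty proper subset $S$ of $D$, let $F_S(u)=(\mu\{u\in S\})^2$. For $F_S$ the expression (12) equals

$$2\mu(A)\mu(B)\big(\chi_S(b)-\chi_S(a)\big)\big(\chi_S(b')-\chi_S(a')\big).$$

So $F_S$ belongs to (a) and is submodular for no order. The function $-F_S$ does not belong to (a), and it is submodular exactly for the orders in which $S$ is an initial or a final segment.

If the cone of one order is contained in that of another, each nonempty proper final segment of the first order is therefore an initial or a final segment of the second. These sets are nested, so they are all initial or all final. The two orders are then equal or opposite. Q.E.D.

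*Remark.* Invariance under measure-preserving automorphisms is not enough in Theorem 6. Let $F(\Omega)=\psi(\mu(\Omega))$, where $\psi$ is continuous and neither convex nor concave. The cone of functions $cF+\alpha$, with $c\geqslant0$ and $\alpha$ affine, is invariant in this weaker sense and satisfies (7). It falls under neither alternative of (iii).

## 5. Kuhn–Tucker Type Condition

We return to problem (P), with partitions in place of sets. A cone $\mathscr C$ has the *Kuhn–Tucker property* if the following holds for all $F,G_1,\dots,G_m\in\mathscr C$ satisfying Slater's condition, that is, such that $G_j(u)<0$ for some $u$ and all $j$. Whenever $v$ solves (P), there are $\lambda_j\geqslant0$ with

$$\lambda_jG_j(v)=0\quad(j=1,\dots,m),\qquad0\in\partial F(v)+\sum_{j:\,\lambda_j>0}\lambda_j\,\partial G_j(v).\tag{19}$$

This is the condition of [13, Theorem 11] for functions defined on the whole space.

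**Theorem 13.** *A cone of bounded continuous functions on $\mathscr P$ has the Kuhn–Tucker property if and only if it is jointly convex.*

*Proof.* Let $\mathscr C$ be jointly convex, and let $v$ solve a problem satisfying Slater's condition. No $f\in K$ satisfies $F^{**}(f)<F(v)$ and $G_j^{**}(f)<0$ for all $j$, since Definition 3 would then give a feasible partition better than $v$. Separation in $\mathbb R^{m+1}$ and Slater's condition yield $\lambda_j\geqslant0$ with

$$F^{**}+\sum_j\lambda_jG_j^{**}\geqslant F(v)\quad\text{on }K.$$

Hence $F+\sum_j\lambda_jG_j\geqslant F(v)$ on $\mathscr P$. Evaluation at $v$ gives $\lambda_jG_j(v)=0$ for all $j$, so $v$ minimizes $F+\sum_j\lambda_jG_j$. Theorem 5 now gives (19).

Conversely, let $\mathscr C$ have the Kuhn–Tucker property. We verify the two hypotheses of Lemma 7. A local minimizer $v$ of $F\in\mathscr C$ minimizes $F$ subject to $d(\cdot,v)-\delta\leqslant0$, for some $\delta>0$. This constraint is strictly satisfied at $v$, so (19) gives $0\in\partial F(v)$. Thus $v$ is a global minimizer.

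For the Moreau–Rockafellar property we may subtract affine functions. It then suffices to show that $0\in\partial F(v)+\partial G(v)$ when $F+G\geqslant0$ and $F(v)=G(v)=0$. Let $0<\kappa<1$. Choose disjoint non-null sets $A,B$ and partitions $y,z$ differing from $v$ exactly on $A$ and on $B$, respectively. Take these sets so small that $|F|$ and $|G|$ are at most $\kappa$ at $y$ and $z$. Put

$$\ell=\frac{d_A(\cdot,v)}{\mu(A)}-\frac{d_B(\cdot,v)}{\mu(B)}.$$

Then $|\ell|\leqslant1$ on $K$, $\ell(y)=1$, and $\ell(z)=-1$. The partition $v$ minimizes $F+\ell$ subject to $G-\ell\leqslant0$, and Slater's condition holds at $y$. By (19) and Definition 1, there is $\lambda\geqslant0$ with

$$F^{**}+\lambda G^{**}+(1-\lambda)\ell\geqslant0\quad\text{on }K.$$

Evaluation at $y$ and $z$ gives $|1-\lambda|\leqslant(1+\lambda)\kappa$. Letting $\kappa\to0$, we get $\lambda\to1$, and hence $F^{**}+G^{**}\geqslant0$ on $K$. Lemma 3 gives $0\in\partial F(v)+\partial G(v)$. By Lemma 7, $\mathscr C$ is jointly convex. Q.E.D.

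Lai and Lin used the sum formula to reach the multiplier rule. Theorems 6 and 13 show that, for invariant cones, the first can hold without the second only in the submodular case.

**Corollary 14.** *Let $\mathscr C$ be a cone of bounded continuous functions on $\mathscr P$, invariant under an ample family. Suppose that no linear order of $D$ makes all its members submodular. Then the Moreau–Rockafellar property, the Kuhn–Tucker property, and joint convexity are equivalent for $\mathscr C$.*
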